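# Assortment Planning under the Nested Logit Model with Totally Unimodular Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the multinomial logit model (MNL), assortment optimization with totally unimodular constraints reduces to a linear program. Davis, Gallego and Topaloglu (2013), who proved this result, left the nested logit model open. We treat the standard nested logit model, in which the dissimilarity parameters lie in $(0,1]$ and a customer who selects a nest makes a purchase. Suppose that the constraints are totally unimodular and that removing a product never destroys feasibility. We show that randomized rounding of a polynomial-size linear program earns, in expectation, an absolute constant fraction of the optimal revenue. The constraints may link any number of nests. The constant that we prove is small, $10^{-4}$, but it is independent of all problem data. Both the approximation and the restriction on the constraints are needed. For every fixed rational dissimilarity parameter below one, the problem has no approximation scheme unless P = NP, and with general totally unimodular constraints it is NP-hard to approximate within $n^{1-\epsilon}$, where $n$ is the number of products. The main tool is a structure theorem for totally unimodular zero-one matrices. We also obtain a constant guarantee for nested logit models with any fixed number of levels.

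---

A retailer's operating rules seldom follow the lines along which its customers substitute. Customers may substitute mostly within a brand, while all brands compete for the same display locations and count against the same limits on sizes or price ranges. Davis, Gallego and Topaloglu (2013) showed that many such rules are totally unimodular, and that the resulting assortment problem under MNL is equivalent to a linear program. They named the nested logit model as the next candidate and observed that their transformation leads to a nonconvex program there.

The difficulty is that the contribution of a product depends on the total preference weight offered in its nest. We can let a linear program choose this total at random for each nest, but then the products of a nest have to be drawn together. A single nest may use up the whole capacity of a constraint, so large capacities give no concentration. In this paper, we show that total unimodularity alone is enough to resolve the resulting conflicts at a constant loss.

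**Main Contributions.** We call a system of constraints a *packing* system if every subset of a feasible assortment is feasible. Our main result concerns the nested logit model with dissimilarity parameters in $(0,1]$ and no option to leave a selected nest. For every totally unimodular packing system, we give a linear program whose value bounds the optimal expected revenue from above, together with a randomized polynomial-time algorithm that earns at least $10^{-4}$ times this bound in expectation. When all dissimilarity parameters equal one, the linear program is exact and we recover the theorem of Davis et al. (2013) for packing systems. To our knowledge, no constant guarantee was known for this class of constraints under the nested logit model.

The analysis has two parts. First, we show that every totally unimodular zero-one matrix allows us to associate eight chains of sets with each product, so that any part of a constraint is covered by nine sets associated with its own members. Second, we use these chains to resolve conflicts among independent random feasible sets, with arbitrary capacities and arbitrary dependence inside each set. The chains appear only in the analysis, and the algorithm never computes them.

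We apply the result to overlapping cardinality limits, display locations, price menus and quality consistent pricing with two tiers, where the guarantee improves to $1/320$. We extend it to any fixed number of levels of nests. Finally, we show that neither exact solution nor the removal of the packing assumption is possible in polynomial time unless P = NP. Our constants are worst-case bounds, and we do not claim that they are tight.

**Related Literature.** The linear program of Davis et al. (2013) uses the change of variables of Charnes and Cooper (1962). Sumida et al. (2021) develop it further for an objective that combines revenue and customer utility. The method of Megiddo (1979) transfers algorithms for linear objectives to ratios of linear functions, and hence to MNL. The nested logit objective is not such a ratio.

Under the nested logit model, Davis, Gallego and Topaloglu (2014) solve the unconstrained problem, and Li et al. (2015) solve it with multiple levels. Gallego and Topaloglu (2014) impose constraints separately on each nest. The closest guarantees for constraints across nests concern a single capacity constraint. Feldman and Topaloglu (2015) solve the cardinality case exactly and give a 4-approximation for general capacity consumptions, and Segev (2022) gives an approximation scheme. These guarantees are stronger than ours for that single constraint. Le and Mai (2024) and Pham and Mai (2026) allow general linear constraints in more general nested models, but rely on mixed-integer programming. Désir et al. (2020) show that general totally unimodular constraints are hard to approximate under the Markov chain choice model. Like theirs, our inapproximability proof starts from the independent set problem.

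Our rounding analysis follows the contention resolution framework of Chekuri et al. (2014), in which elements are sampled independently. The idea of separating the elements that are too likely to be blocked, and bounding their number with a fresh sample, is modeled on the matroid scheme of Feldman et al. (2016). Chain covers are related to the elimination orderings studied by Ye and Borodin (2012). Our structure theorem rests on the decomposition of Seymour (1980). Dinitz and Kortsarz (2014) put this decomposition in tree form and use it to avoid losing a factor at each level, which is also our aim.

**Organization.** Section 1 states and proves the main result. Section 2 gives applications. Section 3 covers multiple levels of nests and the hardness results. Section 4 concludes.

## 1 Problem Formulation and Main Result

The set $N$ of $n$ products is partitioned into nests $\{N_k : k\in K\}$. Product $j$ has revenue $r_j\ge 0$ and preference weight $v_j>0$. Nest $k$ has dissimilarity parameter $\gamma_k\in(0,1]$, and we write $\gamma=\min_k\gamma_k$. For an assortment $S$, let $V_k(S)=\sum_{j\in S\cap N_k}v_j$. A customer selects nest $k$ with probability $V_k(S)^{\gamma_k}/(1+\sum_{k'}V_{k'}(S)^{\gamma_{k'}})$, and then buys $j\in S\cap N_k$ with probability $v_j/V_k(S)$. The expected revenue is

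$$R(S)=\frac{\sum_{k}V_k(S)^{\gamma_k-1}\sum_{j\in S\cap N_k}r_jv_j}{1+\sum_k V_k(S)^{\gamma_k}},\tag{1}$$

where we omit nests with no offered products. Let $A=[a_{ij}]_{i\in M,j\in N}$ be totally unimodular, let $b$ be integral, and let $P=\{x\in[0,1]^N: Ax\le b\}$. An assortment is feasible if its incidence vector lies in $P$. We assume that $P$ is nonempty and that the system is a packing system. Our problem is

$$z^*=\max\{R(S): S\text{ is feasible}\}.\tag{2}$$

We first simplify the constraints. Delete the products that cannot be offered alone. The integral polytope $P$ is then full-dimensional and closed under decreasing coordinates within the nonnegative orthant. Hence each facet, other than $x_j\ge 0$, has nonnegative coefficients, and we can delete the zero rows and the rows with a negative entry. From now on, $A$ is a zero-one matrix and $b_i\ge1$. We write $A_i=\{j:a_{ij}=1\}$.

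We use two elementary facts. The first follows from the integrality of $P$. For weights $c_j\ge0$, a linear program finds a feasible subset of maximum weight within any given set. If $|Y\cap A_i|\le\Lambda b_i$ for all $i$, with $\Lambda\ge1$, then the incidence vector of $Y$ divided by $\Lambda$ lies in $P$. So, writing $c(Y)=\sum_{j\in Y}c_j$,

$$Y\text{ has a feasible subset of weight at least }c(Y)/\Lambda.\tag{3}$$

The second is the identity

$$\Phi(S,z):=\sum_kV_k(S)^{\gamma_k-1}\sum_{j\in S\cap N_k}(r_j-z)v_j=R(S)+(R(S)-z)\sum_kV_k(S)^{\gamma_k}.\tag{4}$$

It gives $\Phi(S^*,z^*)=z^*$ for an optimal $S^*$, and $\Phi(S,z)\le R(S)$ whenever $S$ is feasible and $z\ge z^*$.

The *levels* of nest $k$ are the integer powers of two $\ell$ with $\min_{j\in N_k}v_j/2<\ell\le V_k(N)$. Their number is polynomial in the input size, and each positive value of $V_k(S)$ lies in $[\ell,2\ell)$ for exactly one level. For $j\in N_k$, let $v_{j\ell}=v_j\,\ell^{\gamma_k-1}$. We consider the linear program

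$$
\begin{aligned}
\zeta^*=\max\quad&\sum_{j,\ell}r_j\,v_{j\ell}\,y_{j\ell}&&&&(5)\\
\text{st}\quad&\sum_{j,\ell}v_{j\ell}\,y_{j\ell}+w_0=1\\
&\sum_{j\in A_i}\sum_\ell y_{j\ell}\le b_i\,w_0&&\forall\, i\\
&\sum_\ell u_{k\ell}\le w_0&&\forall\, k\\
&\sum_{j\in A_i\cap N_k}y_{j\ell}\le b_i\,u_{k\ell}&&\forall\, i,k,\ell\\
&\sum_{j\in N_k}v_j\,y_{j\ell}\le2\ell\,u_{k\ell}&&\forall\, k,\ell\\
&0\le y_{j\ell}\le u_{k\ell}&&\forall\, k,\ell,\ j\in N_k,
\end{aligned}
$$

where we fix $y_{j\ell}=0$ whenever $v_j>2\ell$. Every feasible solution has $w_0>0$. We interpret $\pi_{k\ell}=u_{k\ell}/w_0$ as the probability that nest $k$ operates at level $\ell$, and $x_{j\ell}=y_{j\ell}/w_0$ as the probability that product $j$ is offered at this level. In these variables, the objective is $\sum r_jv_{j\ell}x_{j\ell}/(1+\sum v_{j\ell}x_{j\ell})$.

We treat the powers $\ell^{\gamma_k-1}$ as computable in unit time. Rounding them up by at most one percent preserves the upper bound below and keeps the guarantee above $10^{-4}$.

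**Theorem 1.** *Under totally unimodular packing constraints and dissimilarity parameters in $(0,1]$, we have $z^*\le\zeta^*$, and a randomized polynomial-time algorithm returns a feasible assortment $S$ with*

$$\mathbb E[R(S)]\ \ge\ \frac{4^{\gamma-1}}{2376}\,\zeta^*\ \ge\ \frac{z^*}{9504}.$$

*If $\gamma=1$, then $\zeta^*=z^*$.*

The proof uses the following proposition, which we establish in Sections 1.1 and 1.2.

**Proposition 2.** *Let $\{X_k\subseteq N_k:k\in K\}$ be independent random feasible assortments with union $X$. Suppose that $\mathbb E|X\cap A_i|\le\theta\,b_i$ for all $i$, where $\theta>0$. Then there are events $\{\mathcal E_j:j\in N\}$ with the following properties.*

*(a) For $j\in N_k$, the event $\mathcal E_j$ depends only on $\{X_{k'}:k'\ne k\}$ and has probability at least $1/2$.*

*(b) In every realization, the set $Y=\{j\in X:\mathcal E_j\text{ occurs}\}$ satisfies $|Y\cap A_i|\le\Lambda b_i$ for all $i$, where $\Lambda=18(64\theta+1)$.*

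*Proof of Theorem 1.* We begin with the upper bound. For each nest that meets an optimal assortment $S^*$, set $\pi_{k\ell}=1$ at the level with $\ell\le V_k(S^*)<2\ell$. At this level, set $x_{j\ell}=1$ for the products $j\in S^*\cap N_k$ with $r_j>z^*$. Set the other variables to zero. After scaling, this is a feasible solution to (5). Since $\ell^{\gamma_k-1}\ge V_k(S^*)^{\gamma_k-1}$ and we dropped only nonpositive terms,

$$\sum_{j,\ell}(r_j-z^*)v_{j\ell}x_{j\ell}\ge\Phi(S^*,z^*)=z^*.$$

Rearranging shows that the objective value is at least $z^*$.

If $\gamma=1$, then $v_{j\ell}=v_j$. For any feasible solution, the vector $(\sum_\ell x_{j\ell})_{j\in N}$ lies in $P$, and the objective is the MNL ratio at this vector. This ratio is maximized at a vertex of $P$, so $\zeta^*\le z^*$.

Next, we describe the algorithm. Take an optimal solution to (5) and let $c_{j\ell}=(r_j-\zeta^*)^+v_{j\ell}$. Rearranging the objective gives

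$$\sum_{j,\ell}c_{j\ell}x_{j\ell}\ge\sum_{j,\ell}(r_j-\zeta^*)v_{j\ell}x_{j\ell}=\zeta^*.\tag{6}$$

Each nest $k$ independently draws level $\ell$ with probability $\pi_{k\ell}$. With the remaining probability, it sets $X_k=\emptyset$.

Suppose that level $\ell$ is drawn. The vector $(x_{j\ell}/\pi_{k\ell})_{j\in N_k}$, extended by zeros, lies in $P$. In polynomial time, we write it as a convex combination of feasible assortments $S_h\subseteq N_k$ with coefficients $\lambda_h$; see Grötschel et al. (1988). The fifth constraint gives $\sum_h\lambda_hV_k(S_h)\le2\ell$, and each product in these assortments has $v_j\le2\ell$.

Cut each $S_h$ into pieces by adding products one at a time and closing a piece as soon as its preference weight reaches $2\ell$. Each piece has preference weight below $4\ell$, and $S_h$ yields at most $1+V_k(S_h)/(2\ell)$ pieces. Give each piece of $S_h$ probability $\lambda_h/2$. These probabilities sum to at most one, and we give the remainder to the empty set. Draw $X_k$ from this distribution.

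The set $X_k$ is feasible, and the probability that level $\ell$ is drawn and $j\in X_k$ is $x_{j\ell}/2$. Give each $j\in X=\bigcup_kX_k$ the weight $c_j=c_{j\ell}$, where $\ell$ is the level drawn by its nest. The algorithm returns a feasible subset $S\subseteq X$ of maximum weight, omitting products of weight zero.

By (6), $\mathbb E[c(X)]\ge\zeta^*/2$. By the second constraint, Proposition 2 applies with $\theta=1/2$, so $\Lambda=594$. The event $\mathcal E_j$ is independent of the draws in the nest of $j$, which gives $\mathbb E[c(Y)]\ge\zeta^*/4$. By (3), $\mathbb E[c(S)]\ge\zeta^*/(4\Lambda)$.

Finally, every product in $S$ has $r_j>\zeta^*$, and $V_k(S)<4\ell$ in a nest that drew level $\ell$. Thus (4) yields

$$R(S)\ge\Phi(S,\zeta^*)\ge4^{\gamma-1}c(S).$$

Taking expectations completes the proof. $\square$

### 1.1 Resolving Conflicts across Nests

A *chain* is a family of sets that is totally ordered by inclusion. Suppose that we associate with each product $j$ at most $q$ chains of subsets of $N$, all of which contain $j$. We call these subsets the *sets of $j$*. The chains form a *$(p,q)$-chain cover* of $A$ if the following holds.

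> For every row $i$ and every $Y\subseteq A_i$, there are at most $p$ sets whose union contains $Y$, each of which is contained in $A_i$ and is a set of some member of $Y$.

**Lemma 3.** *If the totally unimodular zero-one matrix $A$ has a $(p,q)$-chain cover, then the conclusion of Proposition 2 holds with $\Lambda=2p(8\theta q+1)$.*

*Proof.* Let $\epsilon=1/(2q)$ and $L=4\theta/\epsilon=8\theta q$. Discard the sets that are contained in no row. For each remaining set $T$, let $\beta(T)=\min\{b_i:T\subseteq A_i\}$.

Consider a set $T$ in one of the chains of $j\in N_k$. We say that $T$ is *overloaded* for $j$ if $|(T\cap X)\setminus N_k|>L\beta(T)$. We say that $j$ *tests* $T$ if, with probability at least $1-\epsilon$, no set $T'\subseteq T$ in this chain is overloaded for $j$. Whether $j$ tests $T$ does not depend on the realization.

Let $\mathcal E_j$ be the event that no set tested by $j$ is overloaded for $j$. Considering the largest tested set in each chain, we see that $\mathcal E_j$ fails with probability at most $q\epsilon=1/2$. This proves (a).

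For (b), fix a realization. Let $\lambda$ be the largest value of $|Y\cap A_i|/b_i$, and let row $i$ attain it. Let $Y_1$ contain the products of $Y\cap A_i$ that test all of their sets contained in $A_i$. Let $Y_2$ contain the other products of $Y\cap A_i$.

The set $Y_1$ is covered by at most $p$ subsets $T$ of $A_i$, each tested by some $j\in Y_1$ and hence not overloaded for $j$. Since the set drawn by the nest of $j$ is feasible, it has at most $\beta(T)$ products in $T$. So $|T\cap X|\le(L+1)\beta(T)\le(L+1)b_i$, and

$$|Y_1|\le p(L+1)b_i.\tag{7}$$

To bound $|Y_2|$, let $X'$ be an independent copy of $X$. Call row $i'$ *heavy* if $|A_{i'}\cap A_i\cap X'|>Lb_{i'}$, and let $H$ be the set of products of $A_i$ that lie in a heavy row. Each $j\in Y_2$ has an untested set contained in $A_i$. So, with probability greater than $\epsilon$, some set $T'\subseteq A_i$ of $j$ satisfies $|T'\cap X'|>L\beta(T')$. The row that attains $\beta(T')$ is then heavy and contains $j$. Taking expectations over $X'$ only, we get $\mathbb E|Y\cap H|\ge\epsilon|Y_2|$.

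Choose an inclusionwise minimal family $I$ of heavy rows that covers $H$. We claim that no product of $A_i$ lies in three rows of $I$. By minimality, each of three such rows would contain a product of $H$ that lies in neither of the other two. These three products and the common product, together with the three rows and row $i$, would give the submatrix

$$\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\\1&1&1&1\end{pmatrix},$$

whose determinant is $-2$. This contradicts total unimodularity and proves the claim. Therefore,

$$|Y\cap H|\le\sum_{i'\in I}\lambda b_{i'}\le\frac\lambda L\sum_{i'\in I}|A_{i'}\cap A_i\cap X'|\le\frac{2\lambda}L|A_i\cap X'|.$$

Taking expectations gives $|Y_2|\le2\lambda\theta b_i/(\epsilon L)=\lambda b_i/2$. With (7), we obtain $\lambda\le p(L+1)+\lambda/2$, which proves (b). $\square$

### 1.2 Chain Covers of Totally Unimodular Matrices

Proposition 2 follows from Lemma 3 and the next theorem.

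**Theorem 4.** *Every totally unimodular zero-one matrix has a $(9,8)$-chain cover.*

We work over the field with two elements and refer to Oxley (2011) for matroid terminology. Identify product $j$ with the unit vector $e_j$, and row $i$ with the vector $a_i$ whose support is $A_i$. Since $A$ is totally unimodular, the set $E$ of these vectors represents a regular matroid. We use Seymour's decomposition in the following form.

**Lemma 5** (Seymour 1980; see also Dinitz and Kortsarz 2014). *There is a tree with a set $E_t$ of nonzero vectors in the span of $E$ at each node $t$, such that:*

*(i) the union of the sets $E_t$ contains $E$ and is regular;*

*(ii) each $E_t$ is graphic, cographic or isomorphic to $R_{10}$;*

*(iii) for each edge $st$, the spans of the vectors on its two sides meet in a subspace of dimension at most two, whose nonzero vectors all belong to $E_s\cap E_t$.*

We recall how this form arises. By Seymour's theorem, a regular set of none of the three types splits into two parts whose spans meet in a subspace $G$ of dimension at most two. Moreover, each part, augmented by the nonzero vectors of $G$, is regular and smaller than the original set. Start with one node and split repeatedly. If a split separates three vectors shared with an earlier neighbor, then two of them lie in one part and the third lies in $G$, so the neighbor can be attached to that part. The final union is built from regular matroids by direct sums and parallel connections across points or triangles. These operations preserve regularity (Brylawski 1975).

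Root the tree, and assign each product and each row to one node whose set contains its vector. Let $N(t)$ be the set of products assigned to the subtree of $t$. Let $H_t^\downarrow$ be the span of the sets in this subtree, let $H_t^\uparrow$ be the span of the other sets, and let $G_t=H_t^\downarrow\cap H_t^\uparrow$. At the root, $G_t=\{0\}$.

The *inner part* of a vector $y$ at $t$ is its restriction to $N(t)$, and the *outer part* $y^t$ is its restriction to $N\setminus N(t)$. The inner part always lies in $H_t^\downarrow$ and the outer part always lies in $H_t^\uparrow$. Consequently,

$$y\in H_t^\downarrow\ \Rightarrow\ y^t\in G_t,\qquad\qquad y\in H_t^\uparrow\ \Rightarrow\ y-y^t\in G_t.\tag{8}$$

In particular, $G_t=G_t^-\oplus G_t^+$, where the vectors of $G_t^-$ are supported inside $N(t)$ and those of $G_t^+$ are supported outside.

We now define three notions.

- The *blocks* of $t$ are determined by $G_t^-$. If this space is zero, there are none. If it is spanned by one vector, the support of this vector is the only block. If it has a basis $g_1,g_2$, the blocks are the nonempty sets among $\operatorname{supp}g_1\setminus\operatorname{supp}g_2$, $\operatorname{supp}g_2\setminus\operatorname{supp}g_1$ and $\operatorname{supp}g_1\cap\operatorname{supp}g_2$.
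- The *units* of $t$ are the singletons of the products assigned to $t$ and the blocks of the children of $t$. They are disjoint.
- The *home* of product $j$ is the first node, going up from the node to which $j$ is assigned, at which $j$ lies in no block.

For $y\in E_t$, let $S_t(y)=\operatorname{supp}y\cap N(t)$. By (8), this set is a union of units of $t$. The nonzero vectors of $G_t^-$ belong to $E_t$, so each block of $t$ is also a union of units of $t$. A product lies in a unit of every node on the path from its assigned node to its home, and these units increase along the path.

The next lemma gives a chain cover at a single node.

**Lemma 6.** *We can associate with each unit $U$ of $t$ at most four chains, whose members are unions of units and contain $U$, so that the following holds. For every $y\in E_t$, every family $\mathcal U$ of units contained in $S_t(y)$ is covered by at most two subsets of $S_t(y)$, each taken from a chain of a member of $\mathcal U$.*

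*Proof.* Form $B\subseteq E_t$ from the products assigned to $t$, a basis of $G_c^-$ for each child $c$, and a basis of $G_t^+$. These groups have disjoint supports, and by (8) they span $E_t$. So $B$ is a basis of $E_t$.

Express $y\in E_t$ in this basis. Whether a unit is contained in $S_t(y)$ is decided by one coordinate of $y$, with one exception. If a child contributes two basis vectors $g_1,g_2$, then its three possible blocks are decided by the coordinate at $g_1$, the coordinate at $g_2$, and their sum.

Suppose first that $E_t$ is graphic. Then $B$ is a forest, and the nonzero coordinates of each $y$ form a path. Two vectors $g_1,g_2$ as above lie in a triangle with $g_1+g_2$, so they are adjacent edges. Replace them by three edges that join their three end vertices to a new vertex. A path between original vertices uses these new edges according to its coordinate at $g_1$, its coordinate at $g_2$, and their sum. Make this replacement for every such child, and contract the edges that correspond to no unit.

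The units are now the edges of a forest, and each $S_t(y)$ is the union of the units on a path. Root the forest, and give $U$ the single chain formed by the upward paths that start with $U$. The path of $y$ splits into at most two vertical paths. On each of them, the upward path from the lowest member of $\mathcal U$ covers the other members.

Suppose next that $E_t$ is cographic. Then $E_t\setminus B$ is a spanning forest of a graph with edge set $E_t$. An edge $y$ of this forest has coordinate one at $g\in B$ exactly when it lies on the forest path between the ends of $g$. For each $g\in B$, add a pendant edge named $g$ at one end of this path. The vectors $y\in E_t$ with coordinate one at $g$ then form a path in the extended forest.

Hence, for each unit $U$, the set $\{y:U\subseteq S_t(y)\}$ is a path or the symmetric difference of two paths. It has at most four vertices of odd degree, so it is a union of at most two paths. After rooting the forest, it is a union of at most four vertical paths, which we call the legs of $U$.

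For an edge $y$ on a leg of $U$ with top edge $f$, take the union of the units that have a leg containing both $f$ and $y$. This set contains $U$, lies in $S_t(y)$, and shrinks as $y$ moves down the leg. So each leg defines a chain. Given $y$ and $\mathcal U$, choose a leg through $y$ for each member of $\mathcal U$. The set defined by $y$ and the leg with the lowest top edge covers all of $\mathcal U$.

Finally, suppose that $E_t$ is $R_{10}$. This matroid has no triangle, so there are at most five units $U_1,U_2,\dots$. There are five vectors $y_1,\dots,y_5$ outside $B$. Give $U_a$ the chain $\{U_a,S_t(y_h)\}$ for each $h\ne a$ with $U_a\subseteq S_t(y_h)$, or just $\{U_a\}$ if there is no such $h$. A family with one member is covered by that member. For a larger family, we must have $y=y_h$ for some $h$, and some member has an index different from $h$. Then $S_t(y_h)$ covers the family. $\square$

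A row can pass through many nodes, so applying Lemma 6 at each of them would not give a bounded cover. The next lemma handles this issue. Call node $c$ *mixed* if $G_c^-$ and $G_c^+$ are both nonzero. Both then have dimension one, and $c$ has a single block $D_c$. Let

$$\mathcal K_c=\{A_i\cap D_c:\ \text{row }i\text{ is assigned to the subtree of }c\text{ and }a_i^c\ne0\}.$$

For $j\in D_c$, let $P_j(c)$ be the smallest member of $\mathcal K_c$ that contains $j$, if there is one.

**Lemma 7.** *For each mixed node $c$, the family $\mathcal K_c$ is a chain. For each product $j$, the sets $P_j(c)$ form a chain as $c$ varies.*

*Proof.* Let $g^-$ and $g^+$ span $G_c^-$ and $G_c^+$. By (8), the products of $N(c)$ together with $g^+$ form a basis of $H_c^\downarrow$. Suppose that rows $i$ and $i'$ give incomparable members of $\mathcal K_c$. Choose $j\in D_c\cap(A_i\setminus A_{i'})$ and $j'\in D_c\cap(A_{i'}\setminus A_i)$. The vectors

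$$e_j,\quad e_{j'},\quad g^+,\quad g^-,\quad g^-+g^+,\quad a_i,\quad a_{i'}$$

have coordinates $100$, $010$, $001$, $110$, $111$, $101$, $011$ at the basis elements $e_j,e_{j'},g^+$. Contracting the other basis elements gives a Fano minor, contrary to Lemma 5(i). This proves the first statement.

Now suppose that $P_j(c)$ and $P_j(c')$ are defined, with $c$ below $c'$. Then $D_c\subseteq D_{c'}$. Write $P_j(c')=A_i\cap D_{c'}$ for a row $i$ as in the definition of $\mathcal K_{c'}$.

If $i$ is assigned outside the subtree of $c$, then its inner part at $c$ lies in $G_c^-$ by (8). This part is nonzero because $j\in A_i$, so $D_c\subseteq A_i$. If $i$ is assigned inside the subtree of $c$, then $a_i^{c'}\neq0$ implies $a_i^c\ne0$. So $A_i\cap D_c$ is a member of $\mathcal K_c$ that contains $j$. In both cases, $P_j(c)\subseteq A_i\cap D_c\subseteq P_j(c')$. $\square$

*Proof of Theorem 4.* Fix a product $j$. Let $t_0,\dots,t_m$ be the path from its assigned node to its home, and let $U_s$ be the unit of $t_s$ that contains $j$. For $s<m$, the set $U_{s+1}$ is a block of $t_s$. We give $j$ the following eight chains.

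- For each $h=1,\dots,4$, take the sets $T\cap U_{s+1}$, where $s<m$ and $T$ belongs to the $h$th chain of $U_s$ at $t_s$ from Lemma 6. Add the $h$th chain of $U_m$ at $t_m$. The result is a chain, because $U_s\subseteq T\cap U_{s+1}\subseteq U_{s+1}$.
- For each of the at most three nonzero vectors $g\in G_{t_m}^+$, take the chain whose only member is $\{j\}\cup\operatorname{supp}g$.
- Take the chain of sets $P_j(c)$ from Lemma 7.

Fix a row $i$ and a nonempty set $Y\subseteq A_i$. Let $s_0,s_1,\dots$ be the path from the node of row $i$ to the root.

We first note that every $j\in A_i$ has its home on this path. Let $s_a$ be the first node with $j\in N(s_a)$. If $a=0$, then $j\in S_{s_0}(a_i)$. If $a>0$, then $j$ lies in the support of the outer part of $a_i$ at $s_{a-1}$, which belongs to $E_{s_a}$ by (8). In either case, $j$ lies in a unit of $s_a$, so its home is $s_a$ or an ancestor of $s_a$.

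Let $t$ be the first node on the path such that $a_i^t=0$ or $t$ is the home of a member of $Y$. Such a node exists, since the outer part at the root is zero. If $t\ne s_0$, let $c$ be the preceding node. If $t=s_0$, interpret $N(c)$ as the empty set. We cover three parts of $Y$ separately.

First, suppose that $Y\setminus N(t)$ is nonempty. Then $a_i^t$ is a nonzero vector of $G_t^+$, and so $t$ is the home of some $j\in Y$. The set $\{j\}\cup\operatorname{supp}a_i^t$ is a set of $j$, lies in $A_i$, and covers this part.

Second, suppose that $Y\cap N(c)$ is nonempty. Its members have their homes above $c$, so they lie in blocks of $c$. Also, $a_i^c\ne0$ by the choice of $t$. Thus $c$ is mixed and $A_i\cap D_c\in\mathcal K_c$. The sets $P_j(c)$ for $j\in Y\cap N(c)$ belong to the chain $\mathcal K_c$ and lie in $A_i$. The largest of them covers this part.

Third, consider $Y\cap(N(t)\setminus N(c))$. Let $y=a_i$ if $t=s_0$, and $y=a_i^c$ otherwise. Then $y\in E_t$ and $S_t(y)=A_i\cap(N(t)\setminus N(c))$. Divide this part of $Y$ into groups, one for the products with home $t$ and one for each block of $t$. Apply Lemma 6 to the units that meet a group. For a group that corresponds to a block, intersect the resulting sets with that block. In this way, each group is covered by at most two subsets of $A_i$, each of which is a set of a member of the group.

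If the first part is empty, there are at most four groups, and we have used at most $1+8=9$ sets. If it is nonempty, then $G_t^+\ne\{0\}$ and $t$ has at most one block, so we have used at most $1+1+4=6$ sets. $\square$

## 2 Applications

The matrices in this section are network matrices or their transposes, for which the constant is better. If the products are the edges of a forest and each row is a path, then the graphic case of Lemma 6 gives a $(2,1)$-chain cover. If the rows are the edges of a forest and each column is a path, then the cographic case gives a $(1,2)$-chain cover, because each column has at most two legs. When the paths are directed under some orientation of the forest, the matrix is totally unimodular.

In both cases, Lemma 3 gives $\Lambda\le20$ for $\theta=1/2$. The algorithm of Theorem 1 then earns at least $4^{\gamma-1}\zeta^*/80\ge z^*/320$ in expectation. None of the constraints below needs to be related to the nests.

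### 2.1 Cardinality Constraints

Suppose that the products are ordered, for example by size, and that we limit the number offered in each of several intervals. The intervals may overlap arbitrarily. Each row is then a directed subpath of a path.

We can also impose limits on two hierarchies at once, such as one based on suppliers and one based on categories. Within each hierarchy, any two sets must be nested or disjoint. Represent each hierarchy by a rooted tree with one edge for each set, and identify the two roots. Orient one tree toward the root and the other away from it. Each column is then a directed path.

### 2.2 Display Locations and Price Menus

Suppose that the preference weight of an item depends on its display location and on a price chosen from a finite menu. Create a product for each combination of item, location and price, and place it in the nest of the item. We offer at most one product for each item and at most one for each location. These constraints form two hierarchies, so Section 2.1 applies. We can add limits on categories of items and on groups of locations, as long as each family remains a hierarchy. Items must be allowed to go unoffered, since the system has to be a packing system.

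### 2.3 Quality Consistent Pricing with Two Tiers

Suppose that each item is basic or premium, that both tiers are nonempty, and that no offered basic item may cost more than an offered premium item. Index the prices by $1,\dots,m$ in increasing order, and let $x_{jh}$ indicate that item $j$ is offered at price $h$. For each basic item $j$, premium item $j'$ and $s\in\{0,\dots,m\}$, we impose

$$\sum_{h>s}x_{jh}+\sum_{h\le s}x_{j'h}\le1.$$

The cases $s=0$ and $s=m$ allow at most one price for each item, and the other cases enforce the ordering.

For each basic item, form a directed path with edges $1,\dots,m$ that ends at a common root. For each premium item, form such a path that starts at the root. Each constraint is a directed path in the resulting tree, so the guarantee of $1/320$ applies.

## 3 Extensions of the Theory

We now extend Theorem 1 to deeper nesting structures, and then show that its two qualifications cannot be removed.

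### 3.1 Multiple Levels of Nests

In the model of Li et al. (2015), the products are the leaves of a rooted tree of height $d$. Call a node *inner* if it is neither a leaf nor the root. Each inner node $t$ has a parameter $\gamma_t\in(0,1]$.

For a leaf $j$, let $V_j(S)=v_j$ if $j\in S$ and zero otherwise. For any other node $t$, let $W_t(S)$ be the sum of $V_c(S)$ over its children. For an inner node, let $V_t(S)=W_t(S)^{\gamma_t}$. A customer buys $j\in S$ with probability

$$\frac{v_j\prod_tW_t(S)^{\gamma_t-1}}{1+W_{\rm root}(S)},$$

where the product is over the inner ancestors of $j$. As in (4), the function $\Phi(S,z)=\sum_{j\in S}(r_j-z)v_j\prod_tW_t(S)^{\gamma_t-1}$ equals $R(S)+(R(S)-z)W_{\rm root}(S)$.

**Theorem 8.** *For each fixed $d$, under totally unimodular packing constraints, a randomized polynomial-time algorithm returns a feasible assortment $S$ with $\mathbb E[R(S)]\ge2^{-d(d-1)}\,28080^{-d}\,z^*$.*

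*Proof.* Every positive value of $W_t(S)$ lies between $\min\{1,\min_jv_j\}$ and $\sum_j\max\{1,v_j\}$. So polynomially many intervals $[\ell,2\ell)$ cover these values, where the levels $\ell$ are powers of two.

A *state* $\sigma$ consists of a node and a level for each inner node on its path from the root, including the node itself if it is inner. The states form a tree of polynomial size. A state at an inner node $t$, with level $\ell_\sigma$ at $t$, has *size* $s_\sigma=\ell_\sigma^{\gamma_t}$. A state at a leaf $j$ has size $v_j$. Below each inner state $\sigma$, we keep only the child states of size at most $2\ell_\sigma$. For a state $\tau$ at leaf $j$, let $v_\tau=v_j\prod_t\ell_t^{\gamma_t-1}$, using the levels in $\tau$, and let $r_\tau=r_j$.

We use variables $\pi_\sigma\ge0$, with $\pi_{\rm root}=1$. For each state $\sigma$ that is not at a leaf, we require the following.

1. For each child node, the values $\pi_\tau$ of the child states at this node sum to at most $\pi_\sigma$.
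2. For each row $i$, the values $\pi_\tau$ of the leaf states below $\sigma$ with products in $A_i$ sum to at most $b_i\pi_\sigma$.
3. If $\sigma$ is inner, then $\sum_\tau s_\tau\pi_\tau\le2\ell_\sigma\pi_\sigma$, where the sum is over its child states.

We maximize $\sum r_\tau v_\tau\pi_\tau/(1+\sum v_\tau\pi_\tau)$, with sums over the leaf states. The scaling used in (5) turns this problem into a linear program. Let $\zeta$ be its value.

Given an optimal $S^*$, choose $\ell_t\le W_t(S^*)<2\ell_t$ wherever $W_t(S^*)>0$. Set $\pi=1$ on the corresponding inner states and on the leaf states of the products of $S^*$ with $r_j>z^*$. This solution is feasible, since the size of each chosen state at a node $c$ is at most $V_c(S^*)$. As in Theorem 1, it shows that $\zeta\ge z^*$. At an optimal solution, the weights $c_\tau=(r_\tau-\zeta)^+v_\tau$ satisfy $\sum c_\tau\pi_\tau\ge\zeta$.

Let $\Lambda=1170$ and $\kappa=1/(24\Lambda)=1/28080$. For each state $\sigma$ with $\pi_\sigma>0$, whose node has height $h$, we construct a random set $X_\sigma$ of leaf states below $\sigma$. We say that this set *uses* the states on the paths from $\sigma$ to its members. It will have three properties.

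- It uses at most one state at each node, and its products form a feasible assortment. For each used inner state at a node $t$ of height $h'$ with level $\ell$, we have $W_t(X_\sigma)\le4^{h'}\ell$.
- Each leaf state $\tau$ belongs to $X_\sigma$ with probability at most $\pi_\tau/\pi_\sigma$.
- We have $\mathbb E[c(X_\sigma)]\ge\kappa^h\sum_\tau c_\tau\pi_\tau/\pi_\sigma$, where the sum is over the leaf states below $\sigma$.

At a leaf, take $X_\sigma=\{\sigma\}$. Otherwise, each child node independently draws a child state $\tau$ with probability $\pi_\tau/\pi_\sigma$, or no state, and then draws $X_\tau$ recursively. Let $X$ be the union of these sets.

If $\sigma$ is inner, let $Q$ be the total size of the drawn child states. As in Theorem 1, divide these states into at most $1+Q/(2\ell_\sigma)$ groups, each of total size below $4\ell_\sigma$. At the root, use a single group. Let $X_\sigma$ be a feasible subset of $X$ of maximum weight among those that come from a single group, omitting members of weight zero.

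Each child in this group contributes at most $4^{h-1}$ times its size to $W_t$ at the node of $\sigma$. Removing products cannot increase any $W_t$. The first two properties follow.

For the third, apply Proposition 2 with $\theta=1$ to the independent sets drawn by the children. Condition on the draws of the child whose set contains a product $j$. The event $\mathcal E_j$ still has probability at least $1/2$. If $\sigma$ is inner, the other children have expected total size at most $2\ell_\sigma$. By Markov's inequality, this total is at most $8\ell_\sigma$ with probability at least $3/4$, in which case there are at most six groups.

Thus, with conditional probability at least $1/4$, we have $j\in Y$ and at most six groups. By (3), $c(X_\sigma)$ is at least $c(Y)/\Lambda$ divided by the number of groups. Hence $\mathbb E[c(X_\sigma)]\ge\kappa\,\mathbb E[c(X)]$, and the third property follows by induction.

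Return the products $S$ of $X_{\rm root}$. The inner ancestors of a product have distinct heights between $1$ and $d-1$. Therefore, $R(S)\ge\Phi(S,\zeta)\ge4^{-d(d-1)/2}c(X_{\rm root})$, and taking expectations gives the result. $\square$

### 3.2 Limits of Approximation

We return to the model of Section 1. Davis et al. (2013) also allow precedence constraints $x_j\le x_{j'}$, which are totally unimodular but do not form a packing system. Under MNL, both problems in the next theorem can be solved exactly.

**Theorem 9.** *Fix a rational $\gamma\in(0,1)$. The following hold even if all nests have parameter $\gamma$ and contain at most two products.*

*(a) Under precedence constraints, problem (2) is NP-hard to approximate within a factor of $n^{1-\epsilon}$, for every $\epsilon>0$.*

*(b) Under packing constraints $x_j+x_{j'}\le1$ on the edges of a forest, problem (2) is NP-hard to approximate within some constant factor greater than one. This factor does not depend on $\gamma$.*

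*Proof.* Let $F(S)$ be the numerator of (1). Multiplying all preference weights by $\delta$ multiplies $F$ by $\delta^\gamma$. With a value of $\delta$ of polynomial encoding length, we can bring the denominator within any prescribed constant of one for all $S$. It is therefore enough to prove hardness for maximizing $F$. In both parts, we reduce from the independent set problem on a graph with $m$ vertices and independence number $\alpha$.

(a) For each vertex, create a nest with a *good* product, of weight one and revenue one, and a *blocking* product, of weight $B=\lceil m^{1/(1-\gamma)}\rceil$ and revenue zero. A good product can be offered only if the blocking products of all neighboring vertices are offered.

A nest contributes one to $F$ if only its good product is offered, and at most $(1+B)^{\gamma-1}\le1/m$ otherwise. The nests of the first kind form an independent set, whose size is at least $F(S)-1$. Conversely, a maximum independent set gives a feasible assortment with $F(S)=\alpha$. Since $n=2m$, the claim follows from the NP-hardness of approximating the independent set problem within $m^{1-\epsilon}$ for every $\epsilon>0$ (Zuckerman 2007).

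(b) Take a cubic graph, which has $\mu=3m/2$ edges. Choose an integer $B$ of polynomial encoding length such that $B^\gamma$ is an integer and $B^{1-\gamma}\ge\mu$. For each vertex, create a nest with one product of weight one and revenue one. For each edge, create a nest with one product for each end. One of these has weight one and revenue one, and the other has weight $B$ and revenue $B^{-\gamma}$. We forbid offering an end product together with the product of its vertex. These conflicts form disjoint stars.

An edge nest contributes one to $F$ if exactly one of its products is offered. If both are offered, it contributes $(1+B)^{\gamma-1}(1+B^{1-\gamma})\le1+1/\mu$. A maximum independent set therefore gives a feasible assortment with $F(S)=\mu+\alpha$.

Conversely, let $I$ be the set of vertices whose products are offered, and let $e(I)$ be the number of edges inside $I$. The nests of these edges are empty, so $F(S)\le\mu+|I|-e(I)+1$. Deleting one end of each such edge gives an independent set of size at least $F(S)-\mu-1$.

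Since $\alpha\ge m/4$, we have $\mu\le6\alpha$. An assortment that attains a fraction $1-\eta$ of the maximum of $F$ thus gives an independent set of size at least $(1-7\eta)\alpha-1$. The claim follows because the independent set problem on cubic graphs is APX-hard (Alimonti and Kann 2000). $\square$

## 4 Conclusions

Total unimodularity yields exact solutions under MNL. Under the standard nested logit model, we showed that it yields a constant approximation for every packing system, and that no constant approximation is possible for general systems unless P = NP. The linear program has polynomial size, and its rounding uses only linear optimization over the original constraints.

The main open question is the best possible constant, since our guarantee is far from the hardness bound. It would also be useful to reduce the dependence on the number of levels in Theorem 8, and to treat nests in which customers may leave without a purchase. Finally, our results do not cover quality consistent pricing with an arbitrary number of tiers.
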